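# Slow Optimal Rates for Long-term Hazard Ratios in Singular Treatment-by-Time Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Diao, Zeng and Yang (2012) extended the short-term and long-term hazard ratio model to time-dependent covariates and stated that the nonparametric maximum likelihood estimator (NPMLE) is consistent and root-$n$ efficient. We show that their conditions guarantee neither property, for any estimator. We then study what can be achieved in two-arm trials whose covariates are the treatment indicator multiplied by $p\ge2$ known functions of time. Suppose these functions are $1,t,\dots,t^{p-1}$, the true interactions are zero, and the baseline is log-logistic with shape one. The true parameter is then identified and the short-term main effect is estimable at rate $n^{-1/2}$, but the optimal rate for the long-term main effect is exactly $n^{-1/(4p-2)}$. We find the optimal rates of all $2p$ coefficients. For every smooth baseline and every parameter with unequal short-term and long-term coefficients, we also construct a design under which the parameter is identified and the optimal rate is $n^{-1/2^p}$. All rates are local, over contiguous alternatives. The lower bounds hold when the baseline is known, and the NPMLE attains them without knowing it.

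## 1 Introduction

The model of Cox (1972) describes a treatment by a single hazard ratio. When the effect changes during follow-up, the usual remedy is to add products of the treatment indicator with functions of time. Yang and Prentice (2005) took another route. In their model the hazard ratio moves from a short-term value to a long-term value, at a pace set by the baseline distribution.

Diao, Zeng and Yang (2012), hereafter DZY, extended this model to time-dependent covariates, so that the two devices can be combined. Their Lemma 1 and Theorems 1 and 2 state that the parameters are identifiable and that the NPMLE is consistent, asymptotically normal and efficient. Their main requirement on the covariates is the linear independence condition familiar from the Cox model. We refer throughout to the arXiv version of their paper.

As a motivating example, suppose that a trial follows the two-sample Yang–Prentice model exactly, with control survival function $1/(1+t)$. To check the fit, the analyst adds the interaction of treatment with $t$. All the conditions of DZY hold. Nevertheless, we shall see that the best rate for the long-term main effect drops from $n^{-1/2}$ to $n^{-1/6}$. Adding the interaction with $t^2$ lowers it to $n^{-1/10}$. The rate for the short-term main effect does not change.

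Later work on the model has treated proportional covariate adjustment (Yang and Prentice, 2015), the role of the reference group (Flandre and O'Quigley, 2020) and piecewise exponential baselines (Demarqui and Mayrink, 2021). We know of no earlier lower bound for this model beyond the root-$n$ efficiency bound.

Singular information has been studied in other settings. Hahn (1994) found it in the mixed proportional hazards model with a Weibull baseline. Rotnitzky et al. (2000) treated parametric models whose information has rank deficiency one. For finite mixtures, Heinrich and Kahn (2018) obtained minimax exponents that deteriorate with the number of components, and Ho and Nguyen (2019) expressed rates through the real solvability of polynomial systems. The last approach is the closest to ours. Here the rank deficiency is $p-1$, the nuisance parameter is infinite-dimensional, and we settle the relevant polynomial system for every $p$.

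Section 2 describes the model and defines the optimal local rate. Section 3 shows that in two-arm designs the NPMLE attains the best local rate whether or not the information is singular. It then computes this rate for singular polynomial designs and gives designs whose rate exponent is exponentially small in $p$. Section 4 presents examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Models and Inference

We observe $n$ independent copies of $(Y,\Delta,Z)$. Here $Y=\min(T,C)$, $\Delta=I(T\le C)$, $T$ and $C$ are the failure and censoring times, and $Z\in\{0,1\}$ is the treatment. The study ends at time $\tau$. The covariate process is $X(t)=Zx(t)$, where $x:[0,\tau]\to\mathbb R^p$ is known.

Let $\Lambda$ be the baseline cumulative hazard, and put $S=e^{-\Lambda}$, $F=1-S$ and $R=F/S$. In the model of DZY, with $\theta=(\beta,\gamma)$, the control arm has cumulative hazard $\Lambda$ and the treated arm has cumulative hazard $\int r\,d\Lambda$, where
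$$
r(t;\theta,\Lambda)=\left\{e^{-\beta^Tx(t)}S(t)+e^{-\gamma^Tx(t)}F(t)\right\}^{-1}. \tag{1}
$$
Their NPMLE $(\hat\theta_n,\hat\Lambda_n)$ maximizes
$$
l_n(\theta,\Lambda)=\sum_{i=1}^n\left[\Delta_i\log\left\{r(Y_i;\theta,\Lambda)^{Z_i}\Lambda\{Y_i\}\right\}-\int_0^{Y_i}r(t;\theta,\Lambda)^{Z_i}\,d\Lambda(t)\right].
$$
The maximum is taken over $\theta$ in a compact set $\Theta$ and over right-continuous step functions $\Lambda$ with jumps $\Lambda\{Y_i\}$ at the observed failure times. Our results apply to any maximizer.

Let $(\theta_0,\Lambda_0)$ be the true value, and define $S_0,F_0,R_0$ and $r_0$ accordingly. Put
$$
a=(\beta_0-\beta)^Tx,\qquad b=(\gamma_0-\gamma)^Tx,\qquad \rho=R_0\,e^{(\beta_0-\gamma_0)^Tx}.
$$
It follows from (1) that
$$
\frac{r_0}{r(\cdot\,;\theta,\Lambda_0)}=1+\frac{f_\theta}{1+\rho},\qquad f_\theta=e^a-1+\rho\,(e^b-1). \tag{2}
$$
Thus $d(\theta)=\sup_{t\le\tau}|f_\theta(t)|$ measures the change in the hazard ratio when $\theta_0$ is replaced by $\theta$. The control arm determines $\Lambda_0$. Hence the true parameter is identified exactly when $d$ vanishes only at $\theta_0$.

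Write $\Pr_\theta$ for the law of the sample under $(\theta,\Lambda_0)$, with the law of $(Z,C)$ held fixed. Call a sequence $\theta_n\in\Theta$ *local* if $d(\theta_n)=O(n^{-1/2})$. The constant sequence $\theta_0$ is local. We say that $\delta_n$ is the *optimal local rate* for a component or subvector $\psi(\theta)$ if the following two statements hold.

* **Lower bound.** There are $c>0$ and a local sequence $\theta_n$ such that, for all large $n$, every estimator $\tilde\psi_n$ satisfies
$$
\max_{\theta\in\{\theta_0,\theta_n\}}{\Pr}_\theta\{\|\tilde\psi_n-\psi(\theta)\|\ge c\,\delta_n\}\ge 1/3 .
$$
The estimator may use knowledge of $\Lambda_0$.
* **Attainment.** For every local sequence, $\psi(\hat\theta_n)-\psi(\theta_n)=O_P(\delta_n)$ under $\Pr_{\theta_n}$.

## 3 Asymptotic Properties

We work under the following conditions, with $p$ fixed.

* **(A1)** $0<\Pr(Z=1)<1$. The function $x$ is right-continuous, is continuous at $\tau$, and consists of finitely many pieces with bounded continuous derivatives. Its components are linearly independent.
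* **(A2)** $T$ and $C$ are independent given $Z$, and $\Pr(C\ge\tau\mid Z)=\Pr(C=\tau\mid Z)>0$.
* **(A3)** $\theta_0$ is an interior point of the known compact set $\Theta$.
* **(A4)** $\Lambda_0$ is strictly increasing and continuously differentiable on $[0,\tau]$, with $\Lambda_0(0)=0$ and $\Lambda_0'(0)>0$.

These imply conditions (C1)–(C5) of DZY. The singular polynomial designs are described by one further condition.

* **(A5)** $p\ge2$ and $x=(1,g,\dots,g^{p-1})^T$, where $g$ is strictly increasing and continuously differentiable with $g(0)=0$. Moreover, $\rho=\kappa g$ for a constant $\kappa>0$.

Under (A5), $\beta_j$ and $\gamma_j$ denote the coefficients of $g^{j-1}$, so that $\beta_1$ and $\gamma_1$ are the main effects. The requirement on $\rho$ holds whenever $R_0$ is proportional to $g$ and the true interactions are zero, whatever the main effects may be. For $g(t)=t$ this gives the log-logistic baselines $S_0(t)=1/(1+ct)$.

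We begin with identifiability.

**Lemma 1.** *Assume (A1)–(A5).*

*(i) The true parameter is identified.*

*(ii) For each small $\varepsilon>0$ there are $\theta_\varepsilon\in\Theta$ and $\Lambda_\varepsilon$ satisfying (A4) such that $(\theta_0,\Lambda_\varepsilon)$ and $(\theta_\varepsilon,\Lambda_\varepsilon)$ give the same law, although their values of $\gamma_1$ differ by $\varepsilon$. As $\varepsilon\to0$, $\theta_\varepsilon\to\theta_0$ and $\Lambda_\varepsilon\to\Lambda_0$ uniformly.*

*Remark 1.* Part (ii) contradicts Lemma 1 and Theorem 1 of DZY as stated. Their proofs of identifiability and of nonsingular information obtain a linear relation for $X(0)$ and then invoke (C1). That condition only excludes relations holding at all times. The step is valid when $X(0)$ has a nonsingular covariance matrix, and in particular for time-invariant covariates. Part (ii) also shows that no estimator is uniformly consistent on a fixed neighborhood of $(\theta_0,\Lambda_0)$. This is why we study local rates.

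The next theorem requires neither identifiability nor nonsingular information.

**Theorem 1.** *Assume (A1)–(A4).*

*(i) Under $\Pr_{\theta_n}$, for any local sequence $\theta_n$,*
$$
d(\hat\theta_n)+\sup_{t\le\tau}|\hat\Lambda_n(t)-\Lambda_0(t)|=O_P(n^{-1/2}).
$$

*(ii) There is $c_0>0$ with the following property. If $\theta\in\Theta$ and $d(\theta)\le c_0n^{-1/2}$, then under one of $\Pr_\theta$ and $\Pr_{\theta_0}$, any given estimator of $\psi$ has error at least $\|\psi(\theta)-\psi(\theta_0)\|/2$ with probability at least $1/3$.*

*Remark 2.* The error of the NPMLE and the lower bound are therefore governed by the same sets $\{\theta:d(\theta)\le cn^{-1/2}\}$. Suppose $\theta_0$ is identified and no nonzero $(u,v)$ satisfies $u^Tx+\rho\,v^Tx\equiv0$. Then the derivative of $f_\theta$ at $\theta_0$ is injective, and the rate is $n^{-1/2}$. Under (A5), however, such pairs $(u,v)$ fill a subspace of dimension $p-1$.

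**Theorem 2.** *Under (A1)–(A5), the optimal local rates are*
$$
\begin{array}{ll}
n^{-1/2}&\text{for }\beta_1,\\[2pt]
n^{-(j-1)/(4p-2)}&\text{for }\beta_j,\quad j=2,\dots,p,\\[2pt]
n^{-j/(4p-2)}&\text{for }\gamma_j,\quad j=1,\dots,p.
\end{array}
$$
*In particular, the optimal local rate for the long-term main effect is $n^{-1/(4p-2)}$.*

*Remark 3.* After a rescaling, the problem is to make $e^{A}-P$ vanish to the highest possible order at zero. Here $A$ and $P$ are real polynomials of degrees $p-1$ and $p$. Comparing degrees shows that the order is at most $2p-1$. The harder part is to reach this order with real polynomials whose nonconstant coefficients are all nonzero. We do so by deforming the problem into the factorization of $1+s^{2p-1}$ and showing that solutions cannot leave a cone of moment sequences along the way.

*Remark 4.* The lower bound tolerates departures from (A5). If $\sup|\rho-\kappa g|\le\zeta\le1$, the alternatives in Appendix A.3 move $\gamma_1$ by order $\varepsilon$ and have $d=O(\varepsilon^{2p-1}+\zeta\varepsilon)$. Theorem 1(ii) then gives a lower bound of order $\min\{n^{-1/(4p-2)},\,n^{-1/2}/\zeta\}$.

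Other designs can be much worse than polynomials.

**Theorem 3.** *Let $p\ge2$ and $0<\Pr(Z=1)<1$. Assume (A2)–(A4) and $\beta_0\ne\gamma_0$. There is a function $x$ satisfying (A1), depending on $(\theta_0,\Lambda_0)$, for which the true parameter is identified and the optimal local rate for each of the vectors $\beta$ and $\gamma$ is $n^{-1/2^p}$.*

*Remark 5.* In this design the second-order effect of each coefficient can be cancelled by the first-order effect of the next one. Each added covariate therefore halves the rate exponent.

## 4 Examples

### 4.1 Two parameters with the same law

Take $x(t)=(1,t)^T$ and $R(t)=2(2^t-1)$. For $\beta=(0,-\log2)^T$ and $\gamma=(\log2,0)^T$, equation (1) gives
$$
r(t)=\frac{1+R(t)}{2^t+R(t)/2}=1 .
$$
A long-term main effect of $\log 2$ thus cannot be distinguished from the absence of any treatment effect.

### 4.2 Interactions with the baseline distribution function

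Let $\Lambda_0$ be any baseline satisfying (A4), let $\beta_0=\gamma_0$, and take $x=(1,F_0,\dots,F_0^{p-1})^T$ with $p\ge2$. With $s=F_0(t)$ we have $\rho=s/(1-s)$, and
$$
-(1-s)e^{-a}f_\theta=e^{-a}-1+(-s)(e^{b-a}-1).
$$
The proofs of Lemma 1(i) and Theorem 2 apply with $(s,a,b)$ replaced by $(-s,-a,b-a)$. The optimal local rates for $\beta_1$ and $\gamma_1$ are again $n^{-1/2}$ and $n^{-1/(4p-2)}$.

### 4.3 An exponential baseline

A design can also be very close to singular. Take $\Lambda_0(t)=t$, $\theta_0=0$, $C=\tau=1$, equal allocation, and $x(t)=(1,t,\dots,t^m)^T$. The information is nonsingular because $e^t-1$ is not a rational function.

The Padé approximant $W/V$ of $e^t$ of type $(m,m)$, with $V(0)=1$, has the classical remainder
$$
V(t)e^t-W(t)=\frac{(-1)^mt^{2m+1}}{(2m)!}\int_0^1u^m(1-u)^me^{tu}\,du .
$$
Consider the submodel $\beta^Tx=\varepsilon(W-V)$, $\gamma^Tx=-\varepsilon V$, in which $\gamma_1=-\varepsilon$. The derivative of $\log r$ at $\varepsilon=0$ is $e^{-t}W-V$. Its absolute value is at most $c_mt^{2m+1}$, where $c_m=(m!)^2/\{(2m)!(2m+1)!\}$.

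The information for $\varepsilon$ is therefore at most $c_m^2/(8m+6)$. So the efficiency bound for the asymptotic variance of an estimator of $\gamma_1$ is at least $(8m+6)/c_m^2$. For $m=0$ the exact bound follows from the efficient information $\frac14\int_0^{1-1/e}(1-u,u)^T(1-u,u)\,du$.

| Interaction terms | Variance bound for $\sqrt n\,\hat\gamma_1$ |
|---|---|
| none | about $95$ |
| $t$ | at least $2016$ |
| $t,t^2$ | at least $1.1\times10^7$ |
| $t,t^2,t^3$ | at least $3.0\times10^{11}$ |

## 5 Discussion

In the two-arm designs considered here, the local rate of the estimator of DZY cannot be improved, but that rate can be far slower than $n^{-1/2}$. Model (1) already contains a time trend, supplied by the baseline odds, and time-dependent covariates can imitate it. Linear independence of the components of $x$ does not prevent this. The root-$n$ rate requires linear independence of the $2p$ components of $(x,\rho x)$, together with identifiability.

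Our examples use the coding $Z\in\{0,1\}$, which places the zero path in the support of the covariates, as DZY require. They do not contradict the results of DZY for time-invariant covariates, which is the setting of their simulations and data analyses.

We have not derived the limiting distribution of the NPMLE at a singular point. We also do not know whether $n^{-1/2^p}$ is the slowest rate possible with $p$ covariates at an identified parameter.

## APPENDIX

We write $U\lesssim V$ if $U$ is at most a constant times $V$, the constant being free of $n$ and $\theta\in\Theta$. We write $U\asymp V$ if this holds in both directions. The norm $\|\cdot\|_V$ is the supremum norm plus the total variation on $[0,\tau]$. Put $m=p-1$ and $L=2m+1$. We use two lemmas, proved in A.5 and A.6.

**Lemma 2.** *Let a real Banach space $\mathcal B$ be continuously and injectively embedded in a Hilbert space $\mathcal H$. If $\theta\mapsto f_\theta\in\mathcal B$ is real analytic on a neighborhood of a compact set $\Theta\subset\mathbb R^{2p}$, then $\|f_\theta\|_{\mathcal B}\lesssim\|f_\theta\|_{\mathcal H}$ on $\Theta$.*

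**Lemma 3.** *For every $m\ge1$ there are polynomials*
$$
P(s)=1-\sum_{k=1}^mu_ks^k+vs^{m+1},\qquad q(s)=\sum_{k=1}^mq_ks^k, \tag{3}
$$
*with all of $u_k,v,q_k$ strictly positive, such that $sP'+qP=s^{2m+1}$.*

### A.1. Proof of Lemma 1

Use $s=\kappa g(t)$ as the time variable. Then $a$ and $b$ are polynomials in $s$ of degree at most $m$, and
$$
f_\theta=e^{a(s)}-1+s\{e^{b(s)}-1\}. \tag{4}
$$
If $d(\theta)=0$, then $e^a+se^b=1+s$ on an interval, and hence on the whole real line. The polynomial $a$ is at most $\log(1+s)$ for $s\ge0$, so it is bounded above there. Dividing by $s$ shows that $b(s)\to0$ as $s\to\infty$. Thus $b=0$, and then $a=0$. This proves (i).

For (ii), let $\theta_\varepsilon$ correspond to $a=\varepsilon s$ and $b=-\varepsilon$. Let $\Lambda_\varepsilon=\log(1+R_\varepsilon)$, where
$$
R_\varepsilon=R_0\,\frac{e^{\varepsilon s}-1}{s(1-e^{-\varepsilon})}.
$$
The fraction is a smooth, positive, increasing function of $s$, and it tends uniformly to one. So $\Lambda_\varepsilon$ satisfies (A4) and tends uniformly to $\Lambda_0$. With this baseline, $\rho$ becomes $(e^{\varepsilon s}-1)/(1-e^{-\varepsilon})$, and the function $f_{\theta_\varepsilon}$ in (2) vanishes identically. ∎

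### A.2. Proof of Theorem 1

By (1), $r$ is bounded above and away from zero, uniformly in $\theta\in\Theta$ and $\Lambda$. Put $k_\theta=\log\{r(\cdot\,;\theta,\Lambda_0)/r_0\}$. By (2), $|k_\theta|\asymp|f_\theta|$ pointwise and $\|k_\theta\|_V\lesssim\|f_\theta\|_V$.

*Step 1: the lower bound.* The likelihood ratio of $\theta$ to $\theta_0$ for one observation is
$$
\exp\left[Z\left\{\Delta k_\theta(Y)-\int_0^Y(e^{k_\theta}-1)r_0\,d\Lambda_0\right\}\right]=1+O(d(\theta)),
$$
uniformly in the observation. The likelihood ratio for the sample thus has second moment at most $\exp\{c\,n\,d(\theta)^2\}$. Here $c$ depends only on $\Theta$, $\sup\|x\|$ and an upper bound for $\Lambda_0(\tau)$.

If $d(\theta)\le c_0n^{-1/2}$ with $c_0$ small, the total variation distance between the two laws is at most $1/3$. The two events on which the estimator is closer than $\|\psi(\theta)-\psi(\theta_0)\|/2$ to $\psi(\theta)$ and to $\psi(\theta_0)$ are disjoint. The two error probabilities therefore sum to at least $2/3$, which proves (ii).

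The same moment bound shows that $\Pr_{\theta_n}$ is contiguous to $\Pr_{\theta_0}$ for every local sequence. It thus suffices to prove (i) under $\Pr_{\theta_0}$.

*Step 2: a decomposition of the likelihood.* For $z=0,1$, let
$$
K_z(t)=\frac1n\sum_iI(Z_i=z,Y_i\ge t),\qquad N_z(t)=\frac1n\sum_i\Delta_iI(Z_i=z,Y_i\le t).
$$
With the convention $0/0=0$, put
$$
N=N_0+N_1,\qquad \pi=\frac{K_1r_0}{K_0+K_1r_0},\qquad M=N_1-\int\pi\,dN,\qquad \mu=E(K_0+K_1r_0).
$$
The function $\mu$ has bounded variation and is bounded away from zero, and $EN=\int\mu\,d\Lambda_0$. The process $M$ is a martingale with total variation at most one and $d\langle M\rangle\lesssim n^{-1}d\Lambda_0$. By Doob's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, $M$, $N-EN$ and $K_z-EK_z$ are all $O_P(n^{-1/2})$ in supremum norm. We shall use the integration by parts bound $|\int v\,dM|\lesssim\|v\|_V\sup|M|$, and its analogue for $N-EN$.

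The inequalities between random quantities below hold on events whose probability tends to one. On these events $K_0(\tau)$ and $K_1(\tau)$ are bounded away from zero and the observed failure times are distinct.

For a candidate $(\theta,\Lambda)$, write $r=r(\cdot\,;\theta,\Lambda)$ and $k=\log(r/r_0)$. Define $h>0$ at the failure times by $d\Lambda=h\,dN/(K_0+K_1r)$. Substitution gives
$$
n^{-1}l_n(\theta,\Lambda)=c_n+\int k\,dM-\int\{\varphi(k)+\chi(h)\}\,dN, \tag{5}
$$
where $c_n$ does not depend on $(\theta,\Lambda)$ and
$$
\varphi(k)=\log(1-\pi+\pi e^k)-\pi k\asymp k^2,\qquad \chi(h)=h-1-\log h\ge\frac{(h-1)^2}{2(1+h)} .
$$

*Step 3: a comparison point.* Let $\tilde\Lambda=\int dN/\mu$. Then $\sup|\tilde\Lambda-\Lambda_0|=O_P(n^{-1/2})$. Also $E\{\tilde\Lambda(t-)-\Lambda_0(t)\}^2\lesssim n^{-1}$, because $\tilde\Lambda(t-)$ is an average of independent bounded variables with mean $\Lambda_0(t)$. Define
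$$
J_n(\theta)=\int\log\frac{r(t;\theta,\tilde\Lambda)}{r(t;\theta,\Lambda_0)}\,dM(t).
$$
We claim that
$$
\sup_{\theta\in\Theta}|J_n(\theta)|=O_P(n^{-1}). \tag{6}
$$
On a ball containing $\Theta$, the function $\log r$ and each of its $\theta$-derivatives are uniformly Lipschitz in the value $\Lambda(t)$. Replacing $\tilde\Lambda(t)$ by $\tilde\Lambda(t-)$ therefore changes $J_n$ by $O(n^{-1})$, and it makes the integrand predictable. By the martingale isometry, the modified $J_n$ and its $\theta$-derivatives of order at most $p+1$ have second moments $O(n^{-2})$, uniformly on the ball. Sobolev's inequality in dimension $2p$ bounds the supremum by the $L^2$ norms of these derivatives. This proves (6).

At $(\theta_0,\tilde\Lambda)$, both $k$ and $h-1$ are uniformly $O_P(n^{-1/2})$. By (5) and (6), $n^{-1}l_n(\theta_0,\tilde\Lambda)=c_n+O_P(n^{-1})$. The functions $\hat k$ and $\hat h$ belonging to the NPMLE must then satisfy
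$$
\int\{\varphi(\hat k)+\chi(\hat h)\}\,dN\le\int\hat k\,dM+O_P(n^{-1}).
$$
The right side is bounded, and $h\le2\chi(h)+2$. Hence $\int\hat h\,dN$ and $\hat\Lambda_n(\tau)$ are bounded. Put $D=\|\hat k\|_{L^2(N)}+\|\hat h-1\|_{L^1(N)}$. The Cauchy–Schwarz inequality and the lower bounds on $\varphi$ and $\chi$ give
$$
D^2\lesssim\Big|\int\hat k\,dM\Big|+O_P(n^{-1}). \tag{7}
$$

*Step 4: the stochastic term.* The jumps of $\hat\Lambda_n-\tilde\Lambda$ are $n^{-1}\{\hat h/(K_0+K_1r_0e^{\hat k})-1/\mu\}$. Summing their absolute values gives
$$
\|\hat\Lambda_n-\tilde\Lambda\|_V\lesssim D+O_P(n^{-1/2}). \tag{8}
$$

Apply Lemma 2 with $\mathcal H=L^2(\Lambda_0)$. For $\mathcal B$ take the Banach algebra of right-continuous functions of bounded variation that are continuous at $\tau$. The embedding is injective by (A4), and we obtain $\|k_\theta\|_V\lesssim\|k_\theta\|_{L^2(\Lambda_0)}$. Moreover,
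$$
\Big|\int k_\theta^2\,d(N-EN)\Big|\lesssim\|k_\theta\|_V^2\,\sup|N-EN| .
$$
It follows that $\|k_\theta\|_V\lesssim\|k_\theta\|_{L^2(N)}$ simultaneously for all $\theta\in\Theta$. Since $|k_{\hat\theta_n}-\hat k|\lesssim|\hat\Lambda_n-\Lambda_0|$, inequality (8) yields
$$
\|k_{\hat\theta_n}\|_V\lesssim D+O_P(n^{-1/2}). \tag{9}
$$

Now write
$$
\hat k=k_{\hat\theta_n}+\log\frac{r(\cdot\,;\hat\theta_n,\tilde\Lambda)}{r(\cdot\,;\hat\theta_n,\Lambda_0)}+\log\frac{r(\cdot\,;\hat\theta_n,\hat\Lambda_n)}{r(\cdot\,;\hat\theta_n,\tilde\Lambda)} .
$$
The last term is $\hat\Lambda_n-\tilde\Lambda$ times a smooth function of $(\hat\theta_n,x,\hat\Lambda_n,\tilde\Lambda)$. That factor has bounded $\|\cdot\|_V$ norm. Applying (9), (6) and (8) to the three terms in turn, we get
$$
\Big|\int\hat k\,dM\Big|\le O_P(n^{-1/2})\,D+O_P(n^{-1}).
$$
Together with (7), this gives $D=O_P(n^{-1/2})$. Part (i) follows from (8) and (9). ∎

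### A.3. Proof of Theorem 2

In (4), write $a(s)=\sum_{j=0}^ma_js^j$ and $b(s)=\sum_{j=1}^{m+1}b_js^{j-1}$. Up to fixed nonzero factors, $a_j$ is the deviation of $\beta_{j+1}$ from its true value and $b_j$ is the deviation of $\gamma_j$.

*Step 1: rescaling.* Let $A(\sigma)=\sum_{j=1}^mA_j\sigma^j$ and $P(\sigma)=1+\sum_{j=1}^{m+1}P_j\sigma^j$, and consider the parameter given by
$$
a_0=0,\qquad a_j=A_j\varepsilon^j,\qquad b_j=-P_j\varepsilon^j\qquad(j\ge1). \tag{10}
$$
Let $W(\sigma)=\{1-P(\sigma)\}/\sigma$, which is a polynomial. Then $b(s)=\varepsilon W(\varepsilon s)$, and (4) equals $\Phi(\varepsilon s)$, where
$$
\Phi(\sigma)=e^{A(\sigma)}-P(\sigma)+\sigma\sum_{i\ge2}\frac{\varepsilon^{i-1}W(\sigma)^i}{i!}=\sum_{k\ge1}\Phi_k(A,P,\varepsilon)\,\sigma^k .
$$
This function is entire in $\sigma$, $\varepsilon$ and the coefficients of $A$ and $P$.

Suppose that $\Phi_1=\dots=\Phi_L=0$ at $\varepsilon=0$. Then $Pe^{-A}=1+O(\sigma^{L+1})$, so $P'-A'P=O(\sigma^L)$. This polynomial has degree at most $2m<L$, so it is zero. Comparing degrees in $P'=A'P$ gives $A=0$ and $P=1$.

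By compactness, there are therefore $c,\varepsilon_0>0$ such that
$$
\max_{k\le L}|\Phi_k(A,P,\varepsilon)|\ge c\quad\text{whenever }\max_{j\ge1}\max(|A_j|,|P_j|)=1\text{ and }0\le\varepsilon\le\varepsilon_0. \tag{11}
$$
We may assume that $\varepsilon_0\le1$.

*Step 2: attainment.* Let $s_*=\kappa g(\tau)$. Apply Lemma 2 to the Banach algebra of real power series with norm $\sum_k|f_k|s_*^k$, embedded in $L^2[0,s_*]$. It shows that the Taylor coefficients of (4) of orders $0,\dots,L$ are all $O(d(\theta))$.

The coefficient of order zero is $e^{a_0}-1$, so $|a_0|\lesssim d(\theta)$. Hence these Taylor coefficients remain $O(d(\theta))$ when $a_0$ is replaced by zero.

Let $\varepsilon$ be the largest of the numbers $|a_j|^{1/j}$ and $|b_j|^{1/j}$ with $j\ge1$. If $0<\varepsilon\le\varepsilon_0$, define $A$ and $P$ by (10). The $k$th Taylor coefficient is then $\varepsilon^k\Phi_k$, and (11) gives $\varepsilon^L\lesssim d(\theta)$. For $\varepsilon\ge\varepsilon_0$, the same bound follows from Lemma 1(i) and the compactness of $\Theta$. Thus
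$$
|a_0|\lesssim d(\theta),\qquad |a_j|\lesssim d(\theta)^{j/L},\qquad |b_j|\lesssim d(\theta)^{j/L}\qquad(j\ge1).
$$
Apply these bounds to $\hat\theta_n$ and to $\theta_n$. Since $2L=4p-2$, Theorem 1(i) shows that the NPMLE attains the stated rates.

*Step 3: lower bounds.* Take $(P^*,q)$ from Lemma 3, and define $A^*$ by $\sigma A^{*\prime}=-q$ and $A^*(0)=0$. All the coefficients $A_1^*,\dots,A_m^*$ and $P_1^*,\dots,P_{m+1}^*$ are nonzero. We have $(P^*e^{-A^*})'=\sigma^{L-1}e^{-A^*}$, so that $e^{A^*}=P^*+O(\sigma^L)$. Hence $\Phi_1=\dots=\Phi_{L-1}=0$ at $(A^*,P^*,0)$.

At this point the Jacobian of $(\Phi_1,\dots,\Phi_L)$ with respect to the $L$ coefficients of $(A,P)$ is nonsingular. Indeed, let $(\dot A,\dot P)$ be in its kernel. Because $\dot A(0)=0$,
$$
\dot AP^*-\dot P\equiv\dot Ae^{A^*}-\dot P\equiv0\pmod{\sigma^{L+1}} .
$$
The left side has degree at most $L$, so $\dot AP^*=\dot P$. If $\dot A\ne0$, then $\dot AP^*$ has degree at least $m+2$, whereas $\dot P$ has degree at most $m+1$. So $\dot A=\dot P=0$.

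By the implicit function theorem, for small $\varepsilon$ there are $(A_\varepsilon,P_\varepsilon)\to(A^*,P^*)$ with $\Phi_k(A_\varepsilon,P_\varepsilon,\varepsilon)=0$ for all $k<L$. The parameter defined by (10) lies in $\Theta$ for small $\varepsilon>0$ and satisfies
$$
d(\theta)\lesssim\varepsilon^L,\qquad |a_j|\asymp\varepsilon^j\quad(1\le j\le m),\qquad |b_j|\asymp\varepsilon^j\quad(1\le j\le m+1).
$$
Take $\varepsilon$ to be a small constant times $n^{-1/(2L)}$ and apply Theorem 1(ii). This gives every lower bound except the one for $\beta_1$. For $\beta_1$, change only $a_0$, by a small constant times $n^{-1/2}$. ∎

### A.4. Proof of Theorem 3

Choose a basis $v_0,\dots,v_m$ of $\mathbb R^p$ with $(\beta_0-\gamma_0)^Tv_0=1$ and $(\beta_0-\gamma_0)^Tv_j=0$ for $j\ge1$. Put $v_{m+1}=0$. Divide $[0,\tau]$ into $2m+1$ intervals of equal length, each closed on the left. On the first interval let $x=v_0$. To each $j=1,\dots,m$ assign two of the other intervals, and on them let
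$$
x(t)=\log\{j/R_0(t)\}\,v_0+v_j\qquad\text{and}\qquad x(t)=\log\{j/R_0(t)\}\,v_0+2v_j+v_{j+1},
$$
respectively. On both of these, $\rho=j$. The values of $x$ span $\mathbb R^p$, and $R_0$ is bounded away from zero outside the first interval. Hence (A1) holds.

Put $a_j=(\beta_0-\beta)^Tv_j$, $b_j=(\gamma_0-\gamma)^Tv_j$ and $w_j=1-e^{b_j}$, and write $d=d(\theta)$. On the first interval $f_\theta=e^{a_0}-1+eR_0(t)(e^{b_0}-1)$. Since $R_0$ is not constant there, $|a_0|+|b_0|\lesssim d$.

The first interval assigned to $j$ then gives
$$
e^{a_j}=1+jw_j+O(d). \tag{12}
$$
On the second interval assigned to $j$, substitution of (12) gives
$$
f_\theta=j(j+1)w_j^2+w_{j+1}\left\{(j+1)(1+jw_j)^2-j(1-w_j)^2\right\}+O(d), \tag{13}
$$
where $w_{m+1}=0$. Thus $w_j^2\lesssim d+|w_{j+1}|$. Downward induction on $j$, together with (12), yields $\|\theta-\theta_0\|\lesssim d^{1/2^m}$ on $\Theta$. This proves identifiability. By Theorem 1(i), it also proves that the rate $n^{-1/2^{m+1}}=n^{-1/2^p}$ is attained.

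For the lower bound, set $a_0=b_0=0$ and $e^{a_j}=1+jw_j$ for $j\ge1$. Then $f_\theta$ vanishes on the initial interval and on the first interval of every pair, and (13) holds without its remainder. Start from $w_1=\varepsilon$, and choose $w_2,\dots,w_m$ successively so that (13) vanishes for $j<m$. The expression in braces tends to one as $\varepsilon\to0$, so $|w_j|\asymp\varepsilon^{2^{j-1}}$. We obtain
$$
d(\theta)=m(m+1)w_m^2\asymp\varepsilon^{2^m},\qquad \|\beta-\beta_0\|\asymp\|\gamma-\gamma_0\|\asymp\varepsilon .
$$
Theorem 1(ii) completes the proof. ∎

### A.5. Proof of Lemma 2

The use of an ideal of coefficients to compare norms follows Françoise and Yomdin (1997).

Fix $\theta_*\in\Theta$. The germs of real analytic functions at $\theta_*$ form a Noetherian local ring; let $\mathfrak m$ be its maximal ideal. Let $\mathcal I$ be the ideal generated by the germs $\langle v,f_\theta\rangle_{\mathcal H}$, $v\in\mathcal H$. Finitely many of these generate $\mathcal I$. Hence every element of $\mathcal I$ is $O(\|f_\theta\|_{\mathcal H})$ near $\theta_*$.

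Let $\ell\in\mathcal B^*$ and $k\ge1$. The Taylor coefficients of $f$ at $\theta_*$ of order below $k$ span a finite-dimensional subspace of $\mathcal B$. Since the embedding is injective, $\ell$ agrees on that subspace with $\langle v,\cdot\rangle_{\mathcal H}$ for some $v$. Thus $\ell(f_\theta)\in\mathcal I+\mathfrak m^k$. Krull's intersection theorem states that $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$, so $\ell(f_\theta)\in\mathcal I$.

Consequently, if $\theta_i\to\theta_*$ and $f_{\theta_i}\ne0$, the sequence $f_{\theta_i}/\|f_{\theta_i}\|_{\mathcal H}$ is weakly bounded in $\mathcal B$. By the uniform boundedness principle it is bounded in norm. Every sequence in $\Theta$ has a convergent subsequence, so the lemma follows. ∎

### A.6. Proof of Lemma 3

Complex solutions correspond to differentials $s^{2m}ds/P$ with a single zero and prescribed residues, of the kind studied by Gendron and Tahar (2020). We need a real solution with prescribed signs, and we find one using Brouwer degree. The resultant argument in Step 3 goes back to Pushkar' (1997). The choice of cone was suggested by the theorem of Kaluza (1928) on reciprocals of power series.

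For $m=1$, take $P=1-2^{1/3}s+2^{-1/3}s^2$ and $q=2^{1/3}s$. Now let $m\ge2$. For polynomials of the form (3) with arbitrary real coefficients, and for $0\le\lambda\le1$, consider the equation
$$
\Psi_\lambda(P,q):=(1-\lambda)(P-1)+\lambda sP'+qP=s^L. \tag{14}
$$
Taking coefficients of $s,\dots,s^L$ makes $\Psi_\lambda$ a map from $\mathbb R^L$ to itself.

Let $\mathcal K\subset\mathbb R^m$ be the convex cone generated by the vectors $(\xi,\xi^2,\dots,\xi^m)$, $\xi>0$, and by the first and last unit vectors. It is closed, since these generators, normalized to have sum one, form a compact set.

If (14) holds with $u=(u_1,\dots,u_m)\in\mathcal K$, then comparing coefficients gives
$$
q_k=(1-\lambda+\lambda k)u_k+\sum_{i<k}u_iq_{k-i}\quad(k\le m),\qquad vq_m=1 .
$$
Thus $q_k\ge u_k\ge0$ and $v>0$. Interior points of $\mathcal K$ have positive coordinates. It therefore suffices to solve (14) at $\lambda=1$ with $u\in\operatorname{int}\mathcal K$.

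*Step 1: the solutions are uniformly bounded.* If $\Psi_\lambda(P,q)=0$, comparing degrees gives $q=0$, and then $P=1$. Give the coefficient of $s^k$ in $P$ or $q$ the weight $k$. Let $\varepsilon$ be the largest of the $k$th roots of the absolute values of these coefficients, $k\ge1$.

The $k$th coefficient of $\Psi_\lambda$ is weighted homogeneous of degree $k$. On the compact set where $\varepsilon=1$ and $0\le\lambda\le1$, the largest coefficient of $\Psi_\lambda$ in absolute value is at least some $c>0$. For $\varepsilon\ge1$ it is therefore at least $c\varepsilon$. This bounds all solutions of (14).

*Step 2: no solution has $u\in\partial\mathcal K$.* Suppose that one does. First, $P>0$ on $(0,\infty)$. Otherwise, at the first positive zero of $P$, the left side of (14) would be $-(1-\lambda)+\lambda sP'\le0$, while the right side is positive.

Write
$$
u_k=\sum_{i=1}^Jw_i\xi_i^k+\alpha I(k=1)+\omega I(k=m),
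$$
with $J\ge0$, $w_i>0$, $0<\xi_1<\dots<\xi_J$ and $\alpha,\omega\ge0$. Put $e_0=I(\alpha>0)$, $e_\infty=I(\omega>0)$, $\xi_0=0$ and $\xi_{J+1}=\infty$.

A supporting hyperplane of $\mathcal K$ at $u$ gives a nonzero polynomial $\sum_{k=1}^mc_k\xi^{k-1}$ that is nonnegative on $(0,\infty)$. It vanishes at each of $\xi_1,\dots,\xi_J$, necessarily to order at least two. Also $c_1=0$ if $\alpha>0$, and $c_m=0$ if $\omega>0$. Counting zeros gives
$$
2J+e_0+e_\infty\le m-1. \tag{15}
$$

Put $\bar P(z)=P(1/z)$. Summing geometric series shows that $\bar P=G+z^{-m-1}H$, where
$$
G(z)=1-\frac\alpha z-\sum_{i=1}^J\frac{w_i\xi_i}{z-\xi_i},\qquad H(z)=v-\omega z-\sum_{i=1}^J\frac{w_i\xi_i^{m+1}z}{\xi_i-z}.
$$
We locate the zeros of these functions from their signs at the poles, at zero and at infinity.

* $G$ has a zero $y_i\in(\xi_i,\xi_{i+1})$ for each $i=1,\dots,J$. If $\alpha>0$, it also has a zero $y_0\in(0,\xi_1)$. If $\alpha=0$, we set $y_0=0$.
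* $H$ has a zero $\eta_i\in(\xi_{i-1},\xi_i)$ for each $i=1,\dots,J+e_\infty$, and $H'(\eta_i)<0$.

The rational functions $G$ and $H$ have degrees $J+e_0$ and $J+e_\infty$. These are therefore all their zeros, and all are simple.

Every $\eta_i$ exceeds $y_0$. This is clear if $\alpha=0$. If $\alpha>0$, then $H(y_0)=y_0^{m+1}P(1/y_0)>0$, and $H$ is nonincreasing on $(0,\xi_1)$.

By (15), there is an integer $l\ge1$ for which the monic polynomial
$$
\Pi(z)=z^l(z-y_0)^{e_0}\prod_{i=1}^J(z-y_i)^2
$$
has degree $\nu=m-e_\infty$. It is nonnegative on $[y_0,\infty)$. Let $\mathcal T$ be the constant term of the Laurent polynomial $\Pi(z)q(1/z)$. We compute $\mathcal T$ in two ways, from the following form of (14):
$$
q(1/z)=\frac{z^{-L}}{\bar P}+(1-\lambda)\left(\frac1{\bar P}-1\right)+\lambda\frac{z\bar P'}{\bar P}. \tag{16}
$$

As $z\to\infty$ we have $\bar P=G+O(z^{-\nu-1})$. Hence
$$
q(1/z)=(1-\lambda)(1/G-1)+\lambda zG'/G+O(z^{-\nu-1}).
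$$
Multiply by the polynomial $\Pi(z)/z$ and integrate over a large circle. The error term is $O(z^{-2})$ and contributes nothing. The zeros of $G$ are cancelled by zeros of $\Pi$, and so is the possible pole of $G'/G$ at the origin. Only the poles $\xi_i$ remain, and
$$
\mathcal T=-\lambda\sum_{i=1}^J\Pi(\xi_i)\le0. \tag{17}
$$

As $z\to0$ we have $z^{m+1}\bar P=H+O(z^m)$, with $H(0)=v>0$. By (16), $q(1/z)=z^{-m}/H+O(1)$. Since $\Pi(0)=0$, it follows that $\mathcal T$ is the residue at zero of $\Pi(z)z^{-m-1}/H(z)$. The residue theorem gives
$$
\mathcal T=\lim_{z\to\infty}\frac{\Pi(z)}{z^mH(z)}+\sum_{i=1}^{J+e_\infty}\frac{\Pi(\eta_i)}{\eta_i^{m+1}|H'(\eta_i)|}.
$$
Each summand is nonnegative, because $\eta_i>y_0$. If $\omega=0$, the limit equals $(v+\sum_iw_i\xi_i^{m+1})^{-1}>0$. If $\omega>0$, the limit is zero, but there are $J+1$ distinct points $\eta_i$, while $\Pi$ has only $J$ distinct zeros above $y_0$. In both cases $\mathcal T>0$, which contradicts (17).

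*Step 3: at $\lambda=0$ all solutions have the same index.* At $\lambda=0$, equation (14) reads $P(1+q)=1+s^L$. Equivalently, the real monic polynomials $z^{m+1}P(1/z)$ and $z^m\{1+q(1/z)\}$ have product $z^L+1$. The Jacobian of $\Psi_0$ is their Sylvester determinant. It thus equals their resultant, up to a sign depending only on $m$.

The roots of $z^L+1$ are simple, and exactly one is real. The factor of even degree therefore has no real root. The resultant is the product of the values of the other factor at its roots. These values are nonzero and occur in conjugate pairs, so the product is positive. Hence the Jacobian has the same nonzero sign at every solution.

*Step 4: at $\lambda=0$ some solution has $u\in\operatorname{int}\mathcal K$.* Let $\phi=\pi/L$, and take
$$
P(s)=\prod_{j=0}^m(1-\zeta_js),\qquad \zeta_j=-\exp\{2\mathrm i\phi(m-2j)\}.
$$
Since $L$ is odd, the $\zeta_j$ are distinct roots of $z^L+1$. They form a set closed under conjugation. So $P$ is a real factor of $1+s^L$ and gives a solution. For $1\le k\le m$,
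$$
\sum_{j=0}^m\zeta_j^k=(-1)^k\frac{\sin\{2(m+1)k\phi\}}{\sin(2k\phi)}=\frac1{2\cos(k\phi)} .
$$

A random variable $U$ with density $\{2\cosh(\pi y/2)\}^{-1}$ has $Ee^{tU}=1/\cos t$ for $|t|<\pi/2$. Since $m\phi<\pi/2$, the power sums above equal $\frac12E(e^{\phi U})^k$. The mean of a random vector lies in the convex hull of its range. There are therefore finitely many $z_i>0$ and $\nu_i>0$, with $\sum_i\nu_i=1/2$, such that $\sum_j\zeta_j^k=\sum_i\nu_iz_i^k$ for $1\le k\le m$. Taking logarithms shows that
$$
P(s)=Q(s)+O(s^{m+1}),\qquad Q(s)=\prod_i(1-z_is)^{\nu_i}.
$$

The function $Q$ is holomorphic off $[s_1,\infty)$, where $s_1=1/\max_iz_i$, and is $O(|s|^{1/2})$ at infinity. Apply Cauchy's formula, with the contour deformed onto the two sides of the cut. For $1\le k\le m$ this gives
$$
u_k=\frac1\pi\int_{s_1}^\infty|Q(s)|\,\sin\Big(\pi\sum_{i:\,z_is>1}\nu_i\Big)\,s^{-k-1}\,ds .
$$
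The sine is positive. With $\xi=1/s$, the vector $u$ is thus the integral of $(\xi,\dots,\xi^m)$ against a density that is positive almost everywhere on an interval. Every nonzero linear functional that is nonnegative on $\mathcal K$ is then strictly positive at $u$. Hence $u\in\operatorname{int}\mathcal K$.

*Conclusion.* Let $\Omega$ be the intersection of $\{(P,q):u\in\operatorname{int}\mathcal K\}$ with an open ball that contains all solutions of (14). By Steps 1 and 2, there is no solution on $\partial\Omega$ for any $\lambda\in[0,1]$. By Steps 3 and 4, the Brouwer degree of $\Psi_0$ on $\Omega$ at the value $s^L$ is nonzero. Homotopy invariance of the degree gives a solution in $\Omega$ at $\lambda=1$. ∎
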